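\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bleta}{\boldsymbol{\eta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{Agnostic Optimistic Rates: Sharp Uniform Convergence\\in Linear Regression with Arbitrary Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimistic rate of \citet{ZKSS21} bounds the population risk of every linear predictor by its training error and its complexity, with leading constant one. It assumes Gaussian features and labels from a well-specified linear model; later work allows labels that depend on a small number of linear projections. We remove the label model. The same bound holds in any dimension for any label distribution whose least squares residual has bounded kurtosis, and its lower-order term keeps the optimal size $\sqrt{\log(1/\delta)/n}$. We also prove a two-sided result: after a random rotation, the sample can be coupled with a well-specified Gaussian sample so that the features coincide and the label vectors differ by $O(1)$ in expected Euclidean norm. As consequences, benign overfitting and the exact risk formulas for least squares and isotropic interpolation hold for all such labels.
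\end{abstract}

\section{Introduction}

Over-parameterized models can fit noisy data exactly and still predict well. Linear regression already shows this behavior \citep{BLLT20}, and it is the setting in which we best understand what uniform convergence can say about it. The useful bounds are ``optimistic'': they become stronger as the training error decreases \citep{Pan02,SST10}. Their constants matter, because the complexity of a noisy interpolator does not vanish with the sample size, and a bound that loses a factor of two cannot prove consistency. Building on \citet{KZSS21}, \citet{ZKSS21} obtained the right constant. They showed that, for all predictors $w$ at once,
\begin{equation}\label{eq:old}
L(w)\le(1+\beta)\Big(\sqrt{\hat L(w)}+\frac{F(w)}{\sqrt n}\Big)^2,
\qquad \beta\le14\sqrt{\frac{\log(12/\delta)}{n}},
\end{equation}
where $L$ and $\hat L$ are the population and empirical square losses and $F$ is any complexity functional of Gaussian width type.

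This precision came at the price of a model. The bound of \citet{SST10} is agnostic, whereas \eqref{eq:old} requires the label to be a linear function of Gaussian features plus independent Gaussian noise. \citet{ZKSS21} pose the misspecified case as an open direction. Some assumption on the features is needed: the sharp Gaussian conclusions can fail for general feature distributions \citep{Sha22,ZDKS23}. The question we address is whether any structure is needed in the labels.

The best answers we know assume a \emph{multi-index} model, in which the label depends on the features through $k$ linear projections. For $k=1$, the idea that a nonlinearity acts on least squares like extra noise goes back to \citet{Bri82}. It was developed in high dimensions by \citet{PV16} and made asymptotically exact by \citet{TAH15}. For general $k$, \citet{ZKSSS22} and \citet{ZDKS23} prove versions of \eqref{eq:old}, for many losses, under an eighth moment condition and with $\beta$ of order $\sqrt{(k\log(n/k)+\log(1/\delta))/n}$. They condition on the $k$ projections and apply Gordon's theorem to the remaining coordinates. This gives nothing once $k$ is comparable to $n$. When $d\ge n$, it therefore excludes labels produced by a wide network, additive models in all the coordinates, and noise whose variance depends on the norm of the features.

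In this paper, we prove \eqref{eq:old} for Gaussian features and an arbitrary conditional law of the label. We assume only a fourth moment, and $\beta$ remains of order $\sqrt{\log(1/\delta)/n}$, with no dependence on the dimension and no factor of $\log n$ (Theorem~\ref{thm:main}). Neither the rate nor the moment exponent can be improved. We then show that the whole empirical loss landscape is within $O(n^{-1/2})$ of that of a well-specified problem (Theorem~\ref{thm:coupling}), so that lower bounds on the risk transfer as well as upper bounds. Our proofs do not search for a low-dimensional subspace that explains the label. They use the invariance of the square loss under rotations that mix different \emph{samples}.

\section{Problem Setting}

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $|w|_\Sigma^2=\ip{w}{\Sigma w}$, and $\|\cdot\|_p$ for the $L_p$ norm of a random variable or of the length of a random vector. The standard Gaussian measure is $\gamma$. The letter $C$ denotes an absolute constant that may change between occurrences.

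\paragraph{Data model.}
We observe $n$ independent copies of a pair $(x,y)\in\R^d\times\R$, collected in $X\in\R^{n\times d}$ and $Y\in\R^n$. The losses are
\[
\hat L(w)=\tfrac1n|Y-Xw|^2,\qquad L(w)=\E(y-\ip wx)^2 .
\]
Let $w^*$ minimize $L$, and put $\xi=y-\ip{w^*}x$ and $\sigma^2=\E\xi^2<\infty$. Our only assumption is that
\begin{equation}\label{eq:model}
x\sim N(0,\Sigma)\qquad\text{and}\qquad \E\xi^4\le\kappa\sigma^4\quad\text{for some }\kappa\ge1 .
\end{equation}
The normal equations give $\E\xi x=0$, so $L(w)=\sigma^2+|w-w^*|_\Sigma^2$. The residual $\xi$ may be uncentered, discrete, or a deterministic and discontinuous function of all $d$ coordinates. Note that $\sigma^2$ is the best \emph{linear} risk. The \emph{well-specified counterpart} of the problem has the same $(\Sigma,w^*,\sigma)$, with $\xi\sim N(0,\sigma^2)$ independent of $x$. It has the same population loss $L$.

\section{Agnostic Optimistic Rates Theory}\label{sec:theory}

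\subsection{Main Bound}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:model}. Let $F:\R^d\to[0,\infty]$ be any function such that, with probability at least $1/8$ over $x\sim N(0,\Sigma)$,
\begin{equation}\label{eq:F}
\ip{w-w^*}{x}\le F(w)\quad\text{for all }w\in\R^d .
\end{equation}
Let $\delta\in(0,1)$ and suppose that $\beta:=C\sqrt{\kappa(\kappa+\log(1/\delta))/n}\le1$. Then, with probability at least $1-\delta$, every $w\in\R^d$ satisfies
\[
L(w)\le(1+\beta)\Big(\sqrt{\hat L(w)}+\frac{F(w)}{\sqrt n}\Big)^2 .
\]
\end{theorem}

Independent Gaussian noise has $\kappa=3$, so this contains Theorem~1 of \citet{ZKSS21}, except that we do not compute the absolute constant inside $\beta$. The failure probability of \eqref{eq:F} no longer enters the conclusion. Compared with the multi-index bounds for the square loss, the number of indices has disappeared and four moments replace eight. The complete proof is in Appendix~\ref{app:theory}.

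\begin{proof}[Proof sketch]
After whitening, the theorem is a lower bound on a Lipschitz function $\Phi$ of the data matrix that is invariant under rotations of its rows. Following Lindeberg's method, we replace the residuals one at a time by independent Gaussians.

Suppose that $m-1$ rows are already Gaussian. By invariance, we may mix the next row with them by a random rotation. A replacement then has the effect of moving the label vector along an explicit vector field. The identities $\E\xi x=0$ and $\E\xi^2=\sigma^2$ cancel the leading terms of this field, and its length is $O(1/m)$. No smoothness of the label is needed.

Adding up these errors would cost a factor of $\log n$, which comes from the early replacements. To remove it, we bound $\Phi$ from below by a function that gives little weight to early rows. We restore the necessary invariance by averaging over rotations of overlapping dyadic windows of rows. The errors then form a geometric series. Once all the residuals are Gaussian, Gordon's theorem applies.
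\end{proof}

\subsection{Gaussian Width and Rademacher Complexity}

For a bounded set $\cK\subset\R^d$, let $W_\Sigma(\cK)=\E\sup_{w\in\cK}|\ip wx|$, where $x\sim N(0,\Sigma)$. The Rademacher complexity of the corresponding linear class is $\mathcal R_n(\cK)=W_\Sigma(\cK)/\sqrt n$ \citep[Proposition~1]{ZKSS21}. As in \citet{KZSS21}, a \emph{split} $\Sigma=\Sigma_1\oplus\Sigma_2$ is a sum of positive semidefinite matrices with orthogonal ranges.

\begin{corollary}\label{cor:width}
Assume \eqref{eq:model}, fix a bounded set $\cK$ and a split, and suppose that $\beta_2:=4(\beta+\sqrt{\rank(\Sigma_1)/n})\le1$. With probability at least $1-\delta$, for all $\alpha\ge0$ and $w\in\alpha\cK$,
\[
L(w)\le(1+\beta_2)\Big(\sqrt{\hat L(w)}+\frac{\alpha W_{\Sigma_2}(\cK)}{\sqrt n}\Big)^2 .
\]
\end{corollary}

With $\Sigma_1=0$, this reads $L\le(1+4\beta)(\sqrt{\hat L}+\mathcal R_n(\cK))^2$ on $\cK$. There is no additive term involving $w^*$ or the radius of $\cK$.

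\subsection{Extension: Intercepts and Non-Gaussian Features}

Because the label is arbitrary, we can move part of the predictor into it. Let $\tilde x\in\R^k$, $k\ge1$, be further square-integrable features with any joint law with $(x,y)$. They could include a constant, categorical variables, or nonlinear functions of $x$. Write $L(w,b)$ and $\hat L(w,b)$ for the losses of $\ip wx+\ip b{\tilde x}$. Let $\mathcal S$ be the linear space of residuals obtained by regressing elements of $\operatorname{span}(y,\tilde x_1,\dots,\tilde x_k)$ on $x$.

\begin{corollary}\label{cor:extra}
Let $x\sim N(0,\Sigma)$ and suppose that $\E\xi^4\le\kappa(\E\xi^2)^2$ for all $\xi\in\mathcal S$, with $\kappa\ge1$. Suppose that, with probability at least $1/4$, $|\ip wx|\le F(w)$ for all $w$. If $\beta_3:=C\sqrt{\kappa(\kappa+k\log(n/\delta))/n}\le1$, then with probability at least $1-\delta$, for all $(w,b)\in\R^{d+k}$,
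\[
L(w,b)\le(1+\beta_3)\Big(\sqrt{\hat L(w,b)}+\frac{F(w)}{\sqrt n}\Big)^2 .
\]
\end{corollary}

\subsection{General Principle: Rotation Removes Misspecification}

Theorem~\ref{thm:main} says that misspecification does not make the bound worse. The same method gives a comparison in both directions.

\begin{theorem}\label{thm:coupling}
Assume \eqref{eq:model}, and let $O$ be a uniformly random $n\times n$ orthogonal matrix independent of $(X,Y)$. On an extension of the probability space there is $Y_0\in\R^n$ such that $(OX,Y_0)$ is a sample of size $n$ from the well-specified counterpart and
\[
\E|OY-Y_0|\le C\kappa\sigma .
\]
In particular, the empirical loss $\hat L_0$ of that sample satisfies
\begin{equation}\label{eq:landscape}
\E\sup_{w\in\R^d}\Big|\sqrt{\hat L(w)}-\sqrt{\hat L_0(w)}\Big|\le\frac{C\kappa\sigma}{\sqrt n}.
\end{equation}
\end{theorem}

The residual vector has length about $\sigma\sqrt n$, so the total discrepancy is comparable to that of changing a bounded number of labels. The rotation is essential. If $\xi=\pm\sigma$, then without it every coupling has an error of order $\sigma\sqrt n$.

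\section{Applications}\label{sec:apps}

In this section $n\to\infty$ with $\sigma>0$ and $\kappa$ fixed. Everything else may vary with $n$.

\subsection{Benign Overfitting and Flatness of the Ridge Path}

Let $\hat w_B$ be the minimizer of $\hat L$ over $\{|w|\le B\}$ that has the smallest norm. When interpolation is possible and $B$ is large, this is the minimum-norm interpolator. The conditions below originate in \citet{BLLT20}. \citet{ZKSS21} proved the following conclusion for well-specified labels, and \citet{ZKSSS22} proved benign overfitting for multi-index labels.

\begin{corollary}\label{cor:benign}
Assume \eqref{eq:model}, and suppose that there are splits with
\[
\frac{\rank\Sigma_1}{n}\to0,\qquad \frac{|w^*|^2\Tr\Sigma_2}{n}\to0,\qquad \frac{n\Tr(\Sigma_2^2)}{(\Tr\Sigma_2)^2}\to0 .
\]
Then $\sup_{B\ge|w^*|}L(\hat w_B)\to\sigma^2$ in probability.
\end{corollary}

\subsection{Ordinary Least Squares and Isotropic Interpolation}

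Theorem~\ref{thm:coupling} also determines the risk of inconsistent estimators. In particular, both sides of the double descent curve of \citet{HMRT22} are unchanged by misspecification.

\begin{corollary}\label{cor:dd}
Assume \eqref{eq:model}, let $d/n\to\rho\in(0,\infty)$, and let $\hat w=X^+Y$. If $\rho<1$ and $\Sigma$ is invertible, then
\[
L(\hat w)=\frac{\sigma^2}{1-d/n}+O_P(n^{-1/2}).
\]
If $\rho>1$, $\Sigma=I_d$ and $|w^*|$ is fixed, then $L(\hat w)\to(1-1/\rho)|w^*|^2+\sigma^2\rho/(\rho-1)$ in probability.
\end{corollary}

\subsection{LASSO and Other Constrained Estimators}

Put $\epsilon=C\kappa\sigma/(\delta\sqrt n)$. By \eqref{eq:landscape} and Markov's inequality, with probability at least $1-\delta$ we have, for all $\mu$,
\[
\Big\{\sqrt{\hat L_0}\le\mu-\epsilon\Big\}\subset\Big\{\sqrt{\hat L}\le\mu\Big\}\subset\Big\{\sqrt{\hat L_0}\le\mu+\epsilon\Big\}.
\]
On this event, a minimizer of $\sqrt{\hat L}$ over any set is a $2\epsilon$-approximate minimizer of $\sqrt{\hat L_0}$ over that set. The local Gaussian width theory of \citet[Section~5]{ZKSS21} bounds the risk of all approximate minimizers over a convex set from above and below. It therefore applies to arbitrary labels after this shift in the training error, for instance to the constrained LASSO.

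\section{Optimality of the Finite-Sample Rate}\label{sec:optimal}

The error terms above are already necessary when the noise is independent of $x$. Since $F(w^*)=0$ is allowed in Theorem~\ref{thm:main}, it suffices to look at $w^*$.

\begin{proposition}\label{prop:lower}
Each of the following holds for some noise $\xi$ independent of $x$, with $\sigma=1$.
\begin{enumerate}
\item If $\kappa\ge2$ and $27\le\log(1/\delta)\le n/\kappa$, then $\E\xi^4=\kappa$ and $\hat L(w^*)\le1-\frac13\sqrt{\kappa\log(1/\delta)/n}$ with probability at least $\delta$.
\item If $2<q<4$ and $n\ge2$, then $\E|\xi|^q\le4$ and $\hat L(w^*)=1-n^{2/q-1}$ with probability at least $1/4$.
\item We have $\kappa=1$, and every coupling as in Theorem~\ref{thm:coupling} has $\E|OY-Y_0|\ge1/C$.
\end{enumerate}
\end{proposition}

Thus $\beta$ has the optimal dependence on $n$ and $\delta$, and also on $\kappa$ once $\log(1/\delta)\ge\kappa$. No moment of order below four gives the rate $n^{-1/2}$.

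\section{Discussion}

With Gaussian features and the square loss, the sharp optimistic rate is an agnostic bound, just as its classical predecessors are. Up to an error of order $n^{-1/2}$, the label distribution affects the square root of the empirical loss only through $w^*$ and $\sigma$.

Our method has limits. It uses the rotation invariance of the square loss, so it does not cover the other losses that \citet{ZKSSS22} and \citet{ZDKS23} treat under the multi-index model. The features must be Gaussian apart from the $o(n/\log n)$ additional ones allowed by Corollary~\ref{cor:extra}. Finally, at constant confidence our upper bound grows like $\kappa$ and our lower bound like $\sqrt\kappa$; we do not know which is correct.

\appendix

\section{Preliminaries}

For a function $f$ on $\R^d$ and $z\sim\gamma$, write $\gamma(f)=\E f(z)$, $\ell(f)=\E zf(z)$ and $\|f\|_p=\|f(z)\|_p$. For $|c|\le1$, the noise operator is $T_cf(u)=\E f(cu+\sqrt{1-c^2}\,z)$. It satisfies $T_cT_{c'}=T_{cc'}$ and $\nabla T_c=cT_c\nabla$. For bounded $f$ and $|c|<1$,
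\begin{equation}\label{eq:mehler}
\nabla T_cf(u)=\frac{c}{\sqrt{1-c^2}}\,\E\big[zf(cu+\sqrt{1-c^2}\,z)\big].
\end{equation}
We use the following known results.

\paragraph{Gaussian concentration.}
If $f$ is $1$-Lipschitz, Herbst's argument \citep{Led01} gives $\gamma(e^{t(f-\gamma(f))})\le e^{t^2/2}$ and
\begin{equation}\label{eq:herbst}
\|e^{tf}\|_r\le e^{(r-1)t^2/2}\|e^{tf}\|_1\qquad(r\ge1,\ t\in\R).
\end{equation}
For Lipschitz $f$ and $p\ge2$, $\|f-\gamma(f)\|_p\le C\sqrt p\,\|\nabla f\|_p$ \citep{Pis86}.

\paragraph{Convexity.}
If $f$ is convex and integrable, then $\gamma\{f\le\gamma(f)\}\ge1/2$ \citep{Kwa94}. Translating a symmetric convex set cannot increase its measure under a centered Gaussian law \citep{And55}.

\paragraph{Bernstein's inequality.}
If $v_j$ are independent centered Euclidean random vectors with $|v_j|\le a$ and $\sum_j\E|v_j|^2\le b^2$, then $\|\sum_jv_j\|_p\le C(\sqrt p\,b+pa)$ for $p\ge2$ \citep{Pin94}.

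\paragraph{Talagrand's comparison inequality.}
Let $(\Xi_v)_{v\in T}$, $T\subset\R^n$, be a continuous process whose increments have subgaussian norm at most $a|v-v'|$, and let $G\sim N(0,I_n)$. With probability at least $1-2e^{-t^2}$,
\[
\sup_{v,v'\in T}|\Xi_v-\Xi_{v'}|\le Ca\Big(\E\sup_{v\in T}\ip Gv+t\operatorname{diam}T\Big);
\]
see \citet[Sections 8.5--8.6]{Ver18}.

\begin{theorem}[\citealp{Gor85,TOH15}]\label{thm:gmt}
Let the matrix $\Gamma$ and the vectors $G,H$ have independent standard Gaussian entries. For compact sets $S,U$, continuous $\psi$ and $c\in\R$,
\[
\Pr\Big(\min_{\theta\in S}\max_{u\in U}\ip u{\Gamma\theta}+\psi(\theta,u)<c\Big)
\le2\Pr\Big(\min_{\theta\in S}\max_{u\in U}|\theta|\ip Gu+|u|\ip H\theta+\psi(\theta,u)\le c\Big).
\]
\end{theorem}

\paragraph{Hypercontractivity.}
$T_c$ is a contraction from $L_r(\gamma)$ to $L_p(\gamma)$ when $1<r\le p$ and $c^2\le(r-1)/(p-1)$ \citep{Nel73}. By positivity, this also holds for vector-valued functions. We need the following consequence.

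\begin{lemma}\label{lem:hyper}
Let $f$ be bounded, $p\ge2$, $|c|\sqrt p\le1/8$ and $s=\sqrt{1-c^2}$. Then $|\ell(f)|\le2\|f\|_{5/4}$, and, with norms taken over $u\sim\gamma$,
\[
\|T_cf-\gamma(f)\|_p+\big\|\E_z[zf(cu+sz)]-s\,\ell(f)\big\|_p\le C|c|\sqrt p\,\|f\|_{5/4}.
\]
\end{lemma}

\begin{proof}
Write $T_c=T_{1/\sqrt p}\,T_{2c\sqrt p}\,T_{1/2}$. The right factor is a contraction from $L_{5/4}$ to $L_2$. The middle one has norm $2|c|\sqrt p$ on centered functions in $L_2$. The left one is a contraction from $L_2$ to $L_p$. This bounds the first term, for vector-valued $f$ too, whenever $|c|\sqrt p\le1/2$.

Let $g=4\nabla T_{1/4}f$. By \eqref{eq:mehler}, $\E_z[zf(cu+sz)]=sT_{4c}g(u)$ and $\gamma(g)=\ell(f)$. In the Hermite basis, $\nabla T_{1/2}$ has norm $\max_j\sqrt j\,2^{-j}=1/2$ on $L_2$. Hence $\|g\|_2\le2\|T_{1/2}f\|_2\le2\|f\|_{5/4}$. Now apply the first bound to $T_{4c}g$.
\end{proof}

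\section{Proofs for Section~\ref{sec:theory}}\label{app:theory}

We call $(\eta,z)\in\R\times\R^d$ a \emph{standard pair} if
\[
z\sim N(0,I_d),\qquad\E\eta z=0,\qquad\E\eta^2=1,\qquad\E\eta^4\le\kappa .
\]
Under \eqref{eq:model} we can write $x=\Sigma^{1/2}z$ and $\xi=\sigma\eta$ for a standard pair. (Draw the component of $z$ in $\ker\Sigma$ independently. If $\sigma=0$, let $\eta$ be an independent sign.) A sample of standard pairs is a vector $\bleta=(\eta_i)$ and a matrix $Z$ with rows $z_i$. We always write $\zeta$ for a standard Gaussian vector of the same length as $\bleta$, independent of $Z$. A function $\Phi(v,Z)$ is \emph{invariant} if $\Phi(Ov,OZ)=\Phi(v,Z)$ for every orthogonal $O$. We refer to the coordinates of $v$ as labels.

\subsection{Averages over the Sphere}

\begin{lemma}\label{lem:sphere}
Let $Z$ be a $k\times d$ standard Gaussian matrix, let $\omega$ be uniform on $S^{k-1}$, and let $2\le p\le k$. For bounded measurable $f:\R^d\to\R$, put $[f]=\|f\|_2+\sqrt{p/k}\,\|f\|_\infty$. Then, with norms taken over $Z$,
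\begin{align}
\|\E_\omega f(Z^T\omega)-\gamma(f)\|_p&\le C\sqrt{p/k}\,[f],\label{eq:sph1}\\
\|\E_\omega\,\omega f(Z^T\omega)\|_p&\le Ck^{-1/2}\big(|\ell(f)|+\sqrt{p/k}\,[f]\big).\label{eq:sph2}
\end{align}
\end{lemma}

\begin{proof}
Let $o_1,\dots,o_k$ be a uniformly random orthonormal basis independent of $Z$, and let $g_i=Z^To_i$. The $g_i$ are i.i.d.\ standard Gaussian. Since $\E_\omega f(Z^T\omega)=\E_o\frac1k\sum_if(g_i)$, Jensen's and Bernstein's inequalities give \eqref{eq:sph1}.

Write $U_f=\E_\omega\,\omega f(Z^T\omega)$ and $T=T_{1/\sqrt2}$. We first replace $f$ by $Tf$, using a rotation of two rows as in Kac's walk. For $i\ne j$, the vector $(o_i+o_j)/\sqrt2$ is uniform on the sphere. By symmetry in $i$ and $j$, we get $U_f=\sqrt2\,\E_o[o_if((g_i+g_j)/\sqrt2)]$. With $l=\lfloor k/2\rfloor$, this gives
\[
U_f-\sqrt2\,U_{Tf}=\frac{\sqrt2}{l^2}\,\E_o\sum_{i\le l}o_i\sum_{l<j\le2l}h_{ij},
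\qquad h_{ij}=f\Big(\frac{g_i+g_j}{\sqrt2}\Big)-Tf(g_i).
\]
Given $g_1,\dots,g_l$, the vectors $v_j=(h_{ij})_{i\le l}$ are independent and centered. They satisfy $|v_j|\le2\sqrt l\,\|f\|_\infty$, and their conditional second moments are at most $\sum_{i\le l}T(f^2)(g_i)$. By Bernstein's inequality, this last sum has $L_p$ norm at most $Cl[f]^2$. Jensen's inequality, orthonormality and a conditional application of Bernstein's inequality now give
\[
\|U_f-\sqrt2\,U_{Tf}\|_p\le\frac{\sqrt2}{l^2}\Big\|\sum_jv_j\Big\|_p
\le\frac{C}{l^2}\big(\sqrt p\,l[f]+p\sqrt l\,\|f\|_\infty\big)\le\frac{C\sqrt p}{k}[f].
\]

It remains to bound $U_{Tf}$. Let $f_j$ be the degree-$j$ Hermite component of $f$, and let $\omega'$ be an independent copy of $\omega$. Odd moments of $\ip\omega{\omega'}$ vanish, so
\[
\E|U_{Tf}|^2=\sum_j2^{-j}\|f_j\|_2^2\,\E\ip\omega{\omega'}^{j+1}\le\frac{|\ell(f)|^2}{k}+\frac{3\|f\|_2^2}{k^2}.
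\]
By \eqref{eq:mehler}, $|\nabla Tf|^2\le T(f^2)$. For a unit vector $e$ and a matrix $\Delta$ with $|\Delta|=1$, we have $\E_\omega\ip e\omega^2|\Delta^T\omega|^2\le3/k^2$. By Cauchy--Schwarz, the gradient of $Z\mapsto|U_{Tf}|$ therefore has squared norm at most $3k^{-2}\E_\omega T(f^2)(Z^T\omega)$. By \eqref{eq:sph1}, the $L_p$ norm of this quantity is at most $Ck^{-2}[f]^2$. Pisier's inequality gives $\big\||U_{Tf}|-\E|U_{Tf}|\big\|_p\le C\sqrt p\,[f]/k$, and \eqref{eq:sph2} follows.
\end{proof}

\subsection{Replacing One Label}

In this subsection there are $m$ rows. We let $(\eta,z_1)$ be a standard pair, independent of $\zeta\in\R^m$ and of the other rows of $Z$. Write $\zeta^a=(a,\zeta_2,\dots,\zeta_m)$.

\begin{lemma}\label{lem:swap}
There is an absolute constant $C_0\ge4$ with the following property. Let $p\ge2$ and $m\ge C_0p$. Let $\Psi(v,Z)$ be invariant and Lipschitz, with Lipschitz constant $\lambda$ in $v$.
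\begin{enumerate}
\item[(a)] We have $|\E\Psi(\zeta^\eta,Z)-\E\Psi(\zeta,Z)|\le C\kappa\lambda/m$.
\item[(b)] Suppose also that $\Psi$ is $1$-Lipschitz in $(v,Z)$. If $m/p\le M^4\le2m/p$ and $\bar\eta=\eta\one\{|\eta|\le M\}$, then
\[
\E e^{-\sqrt p\,\Psi(\zeta^{\bar\eta},Z)}\le\Big(1+\frac{C\kappa p\lambda}{m}\Big)\E e^{-\sqrt p\,\Psi(\zeta,Z)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a Stein-type identity.}
Let $\eta',\eta''$ be two labels for the first row, and put
\[
q_\alpha(u)=\Pr(\eta'>\alpha\mid z_1=u)-\Pr(\eta''>\alpha\mid z_1=u).
\]
Let $\varphi$ be the standard normal density, and let $\Phi$ be invariant and locally Lipschitz. The fundamental theorem of calculus gives
\[
\E\Phi(\zeta^{\eta'},Z)-\E\Phi(\zeta^{\eta''},Z)
=\int\E\big[q_\alpha(z_1)\,\partial_{v_1}\Phi(\zeta^\alpha,Z)\big]d\alpha
=\E\Big[\frac{q_{\zeta_1}(z_1)}{\varphi(\zeta_1)}\,\partial_{v_1}\Phi(\zeta,Z)\Big].
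\]
Fubini's theorem applies in both of our uses. In one, $\Phi$ is Lipschitz and the labels are integrable. In the other, $\nabla\Phi$ grows at most exponentially and each label is bounded or Gaussian. Now replace $(\zeta,Z)$ by $(O\zeta,OZ)$, where $O$ is a uniformly random orthogonal matrix with first row $o$. Since $\nabla_v\Phi(O\zeta,OZ)=O\nabla_v\Phi(\zeta,Z)$,
\begin{equation}\label{eq:field}
\E\Phi(\zeta^{\eta'},Z)-\E\Phi(\zeta^{\eta''},Z)=\E\ip{V}{\nabla_v\Phi(\zeta,Z)},
\qquad V=\E_o\Big[o\,\frac{q_{\ip o\zeta}(Z^To)}{\varphi(\ip o\zeta)}\Big].
\end{equation}

The length $|V|$ is invariant. To compute its joint law with $r=|\zeta|$, we may thus set $\zeta=re_1$, with $Z$ Gaussian and independent of $r$. Write $o=(c,s\omega)$ with $c=\alpha/r$, $s=\sqrt{1-c^2}$ and $\omega\in S^{m-2}$. Given $r$, the density of $\alpha=\ip o\zeta$ divided by $\varphi(\alpha)$ is
\[
D(\alpha)=\frac{a_m}{r}\,e^{\alpha^2/2}\Big(1-\frac{\alpha^2}{r^2}\Big)_+^{(m-3)/2},
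\qquad a_m=\frac{\sqrt2\,\Gamma(m/2)}{\Gamma((m-1)/2)}=\sqrt m\,(1+O(1/m)).
\]
If $Z'$ consists of the last $m-1$ rows of $Z$, then
\begin{equation}\label{eq:V}
V=\big(\E_\omega f_\parallel(Z'^T\omega),\ \E_\omega\,\omega f_\perp(Z'^T\omega)\big),
\end{equation}
where
\[
f_\parallel(u)=\int_{-r}^rcD(\alpha)\,q_\alpha(cz_1+su)\,d\alpha,\qquad
f_\perp(u)=\int_{-r}^rsD(\alpha)\,q_\alpha(cz_1+su)\,d\alpha .
\]

\emph{Step 2: preliminary estimates.}
In Steps 2--4 we take $\eta'=\bar\eta$, with $M$ as in (b), and let $\eta''$ be an independent standard normal. Put $\epsilon=\sqrt{p/m}$, so that $1\le\epsilon M^2\le\sqrt2$. Let $\cG=\{m/2\le r^2\le3m/2\}$. The chi-square tail bound gives $\Pr(\cG^c)\le2e^{-m/32}$.

Fix $r$ in $\cG$. For $|\alpha|\le M$, expanding the logarithm gives
\[
|\log D(\alpha)|\le C(1+\alpha^2)\Big(\frac{|r-\sqrt m|}{\sqrt m}+\frac{M^2}{m}\Big)
\le C(1+\alpha^2)\,\epsilon\,\Big(1+\frac{|r-\sqrt m|}{\sqrt p}\Big),
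\]
and in this range $(1+\alpha^2)\epsilon\le3$. For $|\alpha|>M$, we have $(1+\alpha^2)\epsilon\ge1$, and $1-t\le e^{-t}$ gives $D(\alpha)\le Ce^{\alpha^2/4}$. Let $\nu(\alpha)=1$ for $|\alpha|\le M$ and $\nu(\alpha)=e^{\alpha^2/4}$ otherwise. Then, for all $\alpha\in\R$,
\begin{equation}\label{eq:D}
D\le\Lambda\nu,\qquad|D-1|\le\Lambda\epsilon(1+\alpha^2)\nu,
\qquad\text{where }\Lambda=\exp\big(C+C|r-\sqrt m|/\sqrt p\big).
\end{equation}
Since $r-\sqrt m$ is subgaussian, $\|\Lambda\|_p\le C$. For $|\alpha|\le M$ we also have $|c|\sqrt p\le\sqrt2\,|\alpha|\epsilon\le1/8$ if $C_0$ is large, so Lemma~\ref{lem:hyper} applies.

For $|\alpha|>M$, the function $q_\alpha$ is constant and $|q_\alpha|\le e^{-\alpha^2/2}$. In particular, $\nu|q_\alpha|\le1$ for all $\alpha$. In general, $|q_\alpha(u)|\le\Pr(|\bar\eta|\ge|\alpha|\mid z_1=u)+e^{-\alpha^2/2}$. Thus, for $t\ge1$,
\[
\nu(\alpha)\|q_\alpha\|_t\le\Pr(|\eta|\ge|\alpha|)^{1/t}+e^{-\alpha^2/4}.
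\]
Using $\E\eta^4\le\kappa$ for $t=1$, and $\Pr(|\eta|\ge|\alpha|)\le\min(1,\kappa\alpha^{-4})$ for $t=5/4$, we obtain
\begin{equation}\label{eq:q}
\int(1+|\alpha|^3)\,\nu\,\|q_\alpha\|_1\,d\alpha+\int(1+\alpha^2)\,\nu\,\|q_\alpha\|_{5/4}\,d\alpha\le C\kappa .
\end{equation}

\emph{Step 3: the leading terms cancel.}
We claim that, for fixed $r$ in $\cG$ and with norms taken over $z_1$,
\begin{equation}\label{eq:cancel}
\sqrt m\,\|\gamma(f_\parallel)\|_p+\|\ell(f_\perp)\|_p\le C\Lambda\kappa\epsilon .
\end{equation}
First,
\[
r\gamma(f_\parallel)=\int_\R\alpha\gamma(q_\alpha)\,d\alpha+\int_\R\alpha(D-1)\gamma(q_\alpha)\,d\alpha
+\int_{-M}^M\alpha D\,\big(T_cq_\alpha(z_1)-\gamma(q_\alpha)\big)d\alpha .
\]
The first integral equals $(\E\bar\eta^2-1)/2$. Because $\E\eta^2=1$, its absolute value is at most $\kappa/M^2\le\kappa\epsilon$. The other two have $L_p$ norm at most $C\Lambda\kappa\epsilon$, by \eqref{eq:D}, Lemma~\ref{lem:hyper} and \eqref{eq:q}.

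Next, constant functions do not contribute to $\ell$, so
\[
\ell(f_\perp)=\int_{-M}^M\Big(\ell(q_\alpha)+(s^2D-1)\,\ell(q_\alpha)
+sD\big(\E_z[zq_\alpha(cz_1+sz)]-s\,\ell(q_\alpha)\big)\Big)d\alpha .
\]
The first term integrates to $\E\bar\eta z_1$. Because $\E\eta z_1=0$, this equals $-\E\eta\one\{|\eta|>M\}z_1$. Its length is at most $M^{-2}\sup_{|e|=1}\E|\eta|^3|\ip e{z_1}|\le2\kappa\epsilon$. The other two terms are again bounded by \eqref{eq:D}, Lemma~\ref{lem:hyper} and \eqref{eq:q}, using $1-s^2\le2\alpha^2/m$. This proves \eqref{eq:cancel}.

\emph{Step 4: the size of $V$.}
On $\cG$, both $\sqrt m\,|f_\parallel|$ and $|f_\perp|$ are at most $C\Lambda S$, where
\[
S(u)=\int_{-r}^r(1+|\alpha|)\,\nu(\alpha)\,|q_\alpha(cz_1+su)|\,d\alpha\le CM^2\le C/\epsilon .
\]
For any $g:\R\to[0,1]$ we have $(\int(1+|\alpha|)g)^2\le C\int(1+|\alpha|^3)g$. Indeed, expand the square and bound $g$ by one at the point of smaller modulus. Hence
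\[
\gamma(S^2)\le C\int_{-r}^r(1+|\alpha|^3)\,\nu(\alpha)\,T_c|q_\alpha|(z_1)\,d\alpha .
\]
By Lemma~\ref{lem:hyper}, $\|T_c|q_\alpha|\|_p\le\|q_\alpha\|_1+C|\alpha|\epsilon\,\one\{|\alpha|\le M\}\|q_\alpha\|_{5/4}$. Since $\epsilon M^2\le\sqrt2$, the bound \eqref{eq:q} gives $\|\gamma(S^2)\|_p\le C\kappa$, with the norm taken over $z_1$. Therefore the quantity $[S]$ of Lemma~\ref{lem:sphere}, with $k=m-1$, has $L_p$ norm at most $C\sqrt\kappa$.

Apply Lemma~\ref{lem:sphere} to \eqref{eq:V}, conditionally on $(r,z_1)$. The $L_p$ norm of $V$ over $Z'$ is at most
\[
|\gamma(f_\parallel)|+Cm^{-1/2}\big(|\ell(f_\perp)|+\epsilon\Lambda[S]\big).
\]
Now integrate over $z_1$ using \eqref{eq:cancel}, and then over $r$. Off $\cG$, use $|V|\le\sup_{\alpha,u}|q_\alpha(u)|/\varphi(\alpha)\le Ce^{M^2/2}\le Ce^{\sqrt m}$. We obtain
\begin{equation}\label{eq:Vsize}
\|V\one_\cG\|_p\le\frac{C\kappa\sqrt p}{m},\qquad\|V\one_{\cG^c}\|_2\le Ce^{-m/100}.
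\end{equation}

\emph{Step 5: proof of (b).}
Take $\Phi=e^{-\sqrt p\,\Psi}$, so that $|\nabla_v\Phi|\le\sqrt p\,\lambda\Phi$. By \eqref{eq:herbst}, $\|\Phi\|_{p/(p-1)}\le e\|\Phi\|_1$ and $\|\Phi\|_2\le e^{p/2}\|\Phi\|_1$. By H\"older's inequality and \eqref{eq:Vsize}, the difference in \eqref{eq:field} is at most
\[
C\sqrt p\,\lambda\Big(\frac{\kappa\sqrt p}{m}+e^{p/2-m/100}\Big)\|\Phi\|_1\le\frac{C\kappa p\lambda}{m}\|\Phi\|_1 .
\]

\emph{Step 6: proof of (a).}
Take $p=2$ and $M^4=m/2$. By \eqref{eq:field} and \eqref{eq:Vsize}, the claim holds with $\bar\eta$ in place of $\eta$. It remains to show that $\E|V|\le C\kappa/m$ for the field associated with $(\eta',\eta'')=(\eta,\bar\eta)$. For this pair, $|q_\alpha|\le1$ and $\|q_\alpha\|_1\le\pi_\alpha:=\kappa/\max(|\alpha|,M)^4$.

By Bayes' rule, $D(\alpha)$, viewed as a function of $r$, is the density of the law of $|\zeta^\alpha|$ with respect to that of $|\zeta|$. So $\E_rD(\alpha)=1$ and $\E_r[D(\alpha)/r]\le C/\sqrt m$. H\"older's inequality gives $|\E_\omega\,\omega g(\omega)|\le Cm^{-1/2}(\E_\omega|g|^{4/3})^{3/4}$ for any $g$. Finally, $cz_1+sZ'^T\omega\sim\gamma$ for fixed $(r,\omega)$. Applying these facts and Jensen's inequality to \eqref{eq:V}, separately for each $\alpha$, gives
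\[
\E|V|\le\frac{C}{\sqrt m}\int\big(|\alpha|\pi_\alpha+\pi_\alpha^{3/4}\big)d\alpha\le\frac{C\kappa}{\sqrt m\,M^2}\le\frac{C\kappa}{m}.\qedhere
\]
\end{proof}

\subsection{Replacing All the Labels}

On $\R^N$, define a norm that discounts early coordinates:
\[
|v|_\circ^2=\sum_{i=1}^N\sqrt{i/N}\;v_i^2\le|v|^2 .
\]
We will use that $\sum_{i\le N}\sqrt{N/i}\le2N$. Given $p\ge2$, set $M_i=\max(2,(i/p)^{1/4})$. Let $\bar\bleta$ be the vector with coordinates $\eta_i\one\{|\eta_i|\le M_i\}$.

\begin{lemma}\label{lem:all}
Let $(\bleta,Z)$ be a sample of $N$ standard pairs, and let $p\ge2$ and $K\ge1$. Let $\Psi(v,Z)$ be Lipschitz, and $K$-Lipschitz in $v$ with respect to $|\cdot|_\circ$. It need not be invariant. There is a random orthogonal matrix $Q$ such that $\bar\Psi(v,Z)=\E_Q\Psi(Qv,QZ)$ has the following properties.
\begin{enumerate}
\item[(a)] If $p=2$, then $|\E\bar\Psi(\bleta,Z)-\E\Psi(\zeta,Z)|\le CK\kappa$.
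\item[(b)] If $\Psi$ is $1$-Lipschitz in $(v,Z)$, then $\E e^{-\sqrt p\,\bar\Psi(\bar\bleta,Z)}\le e^{CK\kappa p}\,\E e^{-\sqrt p\,\Psi(\zeta,Z)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n_j=\lceil N/2^j\rceil$, and let $J$ be the least $j\ge0$ with $n_j\le8C_0p$. Define blocks $B_j=(n_{j+1},n_j]$ and overlapping windows $I_j=B_j\cup B_{j+1}$ of row indices. For $0\le j<J$, let $O_j$ be independent, uniformly random orthogonal maps of the rows in $I_j$ that fix all other rows. Set
\[
\Psi_{-1}=\Psi,\qquad\Psi_j(v,Z)=\E\,\Psi_{j-1}(O_jv,O_jZ),\qquad\bar\Psi=\Psi_{J-1}.
\]
Thus $Q=O_0\cdots O_{J-1}$, and $\Psi_j$ is invariant under rotations of the rows in $I_j$. Averaging does not increase Euclidean Lipschitz constants.

Let $\lambda_j$ be the Lipschitz constant of $\Psi_j$ in the labels indexed by $I_j$. Then $\lambda_0\le K$. For $j\ge1$, the function $\Psi_{j-1}$ is $\lambda_{j-1}$-Lipschitz in the labels of $B_j\subset I_{j-1}$. The maps $O_0,\dots,O_{j-1}$ fix the rows of $B_{j+1}$, so its Lipschitz constant in those labels is at most $K(n_{j+1}/N)^{1/4}\le K2^{-j/4}$. If $e$ is a unit vector supported on $I_j$, the restriction of $O_je$ to $B_j$ has expected squared length $|B_j|/|I_j|\le3/4$. Therefore
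\[
\lambda_j\le\tfrac{\sqrt3}{2}\lambda_{j-1}+K2^{-j/4},\qquad\text{and so}\qquad\sum_{j<J}\lambda_j\le CK .
\]

We now replace the labels by independent Gaussians, in increasing order of index. The first $n_J\le Cp$ labels are replaced together. In (a), this changes the expectation by at most $K\sqrt{2n_J}\le CK$. In (b), the old labels have norm at most $C\sqrt p$. The new ones have norm at most $\sqrt{2n_J}$ with probability at least $1/2$, independently of everything else. This step therefore costs a factor of at most $2e^{Cp}$.

Next come stages $j=J-1,\dots,0$. In stage $j$ the test function is $\Psi_j$, and we replace the labels in $B_j$. To replace label $i$, condition on the rows outside $(n_{j+2},i]\subset I_j$. There remain $m=i-n_{j+2}$ rows, all Gaussian except row $i$. Moreover, $i/2\le m\le i$ and $i\ge4C_0p$, so $m\ge C_0p$ and $m/p\le M_i^4\le2m/p$. Lemma~\ref{lem:swap} therefore applies with $\lambda=\lambda_j$. Since $\sum_{i\in B_j}2/i\le2$, the whole stage costs at most $C\kappa\lambda_j$ in (a), and a factor of at most $e^{C\kappa p\lambda_j}$ in (b).

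At the end of stage $j$, all rows in $I_j$ are Gaussian, so the law of the current sample is invariant under $O_j$. Under this law, $\E\Psi_j=\E\Psi_{j-1}$, and $\E e^{-\sqrt p\,\Psi_j}\le\E e^{-\sqrt p\,\Psi_{j-1}}$ by Jensen's inequality. We may thus continue with $\Psi_{j-1}$. Summing over the stages proves both claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first prove a homogeneous form of the theorem. For $A\subset\R^d$, let $h_A(t)=\sup_{g\in A}\ip gt$.

\begin{proposition}\label{prop:hom}
Let $A$ be closed with $\gamma(A)\ge1/8$, and let $(\bleta,Z)$ be a sample of $n$ standard pairs. Put $p=2+\log(1/\delta)/\kappa$ and suppose that $n\ge36\kappa^2p$. With probability at least $1-\delta$, for all $(a,t)\in\R\times\R^d$,
\[
|a\bleta-Zt|+h_A(t)\ge\big(\sqrt n-C\kappa\sqrt p\big)\sqrt{a^2+|t|^2}.
\]
\end{proposition}

\begin{proof}
Intersecting $A$ with a large ball only decreases $h_A$. So we may assume that $A$ is compact with $\gamma(A)\ge1/9$. For data with any number of rows, define the invariant function
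\[
\Phi(v,Z)=\min_{a^2+|t|^2=1}|av-Zt|+h_A(t).
\]
By homogeneity, we must show that $\Phi(\bleta,Z)\ge\sqrt n-C\kappa\sqrt p$. Note that deleting rows cannot increase $\Phi$. Let $N=n-\lceil5\kappa p\rceil$, so that $\sqrt N\ge\sqrt n-\sqrt p$.

\emph{Gaussian labels.}
On $N$ rows, define
\[
\Psi(v,Z)=\min_{a^2+|t|^2=1}\ \max_{u\in U}\ \ip u{av-Zt}+h_A(t),
\qquad U=\Big\{u:|u|\le1,\ \sum_i\sqrt{N/i}\;u_i^2\le36\Big\}.
\]
Then $\Psi\le\Phi$. Also, $\Psi$ is $1$-Lipschitz in $(v,Z)$ and $6$-Lipschitz in $v$ for $|\cdot|_\circ$. Apply Theorem~\ref{thm:gmt} to the matrix $[\zeta,-Z]$, writing $H=(H_0,H')$. By Markov's inequality, $G/|G|\in U$ with probability at least $17/18$. With this choice of $u$, the auxiliary problem is at least
\[
|G|-|H_0|-\dist(-H',A).
\]
The distance to $A$ is $1$-Lipschitz and vanishes with probability at least $1/9$. By Gaussian concentration, the auxiliary problem therefore exceeds $\sqrt N-C$ with probability at least $3/4$. Hence $\Psi(\zeta,Z)\ge\sqrt N-C$ with probability at least $1/2$. Gaussian concentration for $\Psi$ gives $\E e^{-\sqrt p\,\Psi(\zeta,Z)}\le e^{-\sqrt{pN}+Cp}$.

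\emph{Truncated labels.}
Since $\Phi$ is invariant, $\bar\Psi\le\Phi$. By Lemma~\ref{lem:all}(b), a sample of size $N$ satisfies
\begin{equation}\label{eq:laplace}
\E e^{-\sqrt p\,\Phi(\bar\bleta,Z)}\le e^{-\sqrt{pN}+C\kappa p}.
\end{equation}

\emph{The original labels.}
Let $\pi_i=\Pr(|\eta|>M_i)$. Then $\pi_i\le1/4$ and $\sum_i\pi_i\le\sum_{i\ge1}\Pr(p\eta^4>i)\le\kappa p$. Extend the sample to an infinite i.i.d.\ sequence and scan it in order. For $i=1,\dots,N$, fill slot $i$ with the next observation that has $|\eta|\le M_i$.

The number $k$ of skipped observations is a sum of independent geometric variables, and
\[
\E2^k=\prod_i\frac{1-\pi_i}{1-2\pi_i}\le e^{2\kappa p}.
\]
So, with probability at least $1-e^{-\kappa p}$, we have $k\le5\kappa p$, and all selected rows are among the first $n$.

The selected rows are independent, and the $i$th has the law of $(\eta,z)$ conditioned on $|\eta|\le M_i$. Their joint law is therefore at most $\prod_i(1-\pi_i)^{-1}\le e^{2\kappa p}$ times the law of $(\bar\bleta,Z)$. By \eqref{eq:laplace} and Markov's inequality, the value of $\Phi$ on the selected rows is at least $\sqrt N-C\kappa\sqrt p$ with probability at least $1-e^{-\kappa p}$. The total failure probability is at most $2e^{-\kappa p}\le\delta$.
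\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A=\{g:\ip{w-w^*}{\Sigma^{1/2}g}\le F(w)\text{ for all }w\}$. This set is closed, and $\gamma(A)\ge1/8$. Apply Proposition~\ref{prop:hom} with $a=\sigma$ and $t=\Sigma^{1/2}(w-w^*)$. Then $|a\bleta-Zt|^2=n\hat L(w)$, $a^2+|t|^2=L(w)$ and $h_A(t)\le F(w)$. Hence
\[
\big(1-C\kappa\sqrt{p/n}\big)\sqrt{L(w)}\le\sqrt{\hat L(w)}+F(w)/\sqrt n .
\]
Since $\kappa^2p=\kappa(2\kappa+\log(1/\delta))$, the theorem follows when the constant in $\beta$ is large enough.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:width} and~\ref{cor:extra}}

\begin{proof}[Proof of Corollary~\ref{cor:width}]
Let $k=\rank\Sigma_1$. Write $x=\Sigma_1^{1/2}H+x'$, where $H$ is standard Gaussian on the range of $\Sigma_1$ and $x'\sim N(0,\Sigma_2)$ is independent of $H$. By Kwapie\'n's inequality, each of the events $|H|\le\sqrt k$ and $\sup_{w\in\cK}|\ip w{x'}|\le W_{\Sigma_2}(\cK)$ has probability at least $1/2$. By independence and the symmetry $x'\mapsto-x'$, with probability at least $1/8$ both hold and $\ip{w^*}{x'}\ge0$. Thus \eqref{eq:F} holds with
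\[
F(w)=\sqrt{kL(w)}+\inf\{\alpha W_{\Sigma_2}(\cK):\alpha\ge0,\ w\in\alpha\cK\}.
\]
Apply Theorem~\ref{thm:main}, take square roots, and move $\sqrt{kL(w)/n}$ to the left. Finally, $((1+\beta)^{-1/2}-\sqrt{k/n})^{-2}\le1+\beta_2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:extra}]
Write $y-\ip b{\tilde x}=\ip{t_b}z+\xi_b$ with $\xi_b\in\mathcal S$. The vectors $t_b$ span a subspace of dimension at most $k+1$; let $P$ be the orthogonal projection onto it. With $t=\Sigma^{1/2}w-t_b$, the residual of $(w,b)$ is $\xi_b-\ip tz$, and $L(w,b)=\E\xi_b^2+|t|^2$.

The set $A_0=\{g:|\ip{\Sigma^{1/2}w}g|\le F(w)\text{ for all }w\}$ is closed, convex and symmetric. Anderson's inequality gives $\Pr((I-P)z\in A_0)\ge\gamma(A_0)\ge1/4$. Therefore
\[
A=\{g:|Pg|\le\sqrt{k+1},\ (I-P)g\in A_0\}
\]
has $\gamma(A)\ge1/8$, and $h_A(t)\le\sqrt{k+1}\,|t|+F(w)$.

Every $\eta$ in the $L_2$ unit sphere of $\mathcal S$ forms a standard pair with $z$. (If $\mathcal S=\{0\}$, use Proposition~\ref{prop:hom} with $a=0$.) Take an $\epsilon$-net of this sphere with $\epsilon=\sqrt{\delta/(2n)}$ and at most $(3/\epsilon)^{k+1}$ points. Apply Proposition~\ref{prop:hom} at every net point, with total failure probability $\delta/2$. By Markov's inequality, with probability at least $1-\delta/2$, the matrix of sample values of an orthonormal basis of $\mathcal S$ has Frobenius norm at most $\sqrt{2n(k+1)/\delta}$. Moving $\eta$ to the net then changes $\bleta$ by at most $\sqrt{k+1}$. Hence, for all $(w,b)$,
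\[
\sqrt{n\hat L(w,b)}+F(w)\ge\Big(\sqrt n-C\sqrt{\kappa(\kappa+k\log(n/\delta))}-2\sqrt{k+1}\Big)\sqrt{L(w,b)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:coupling}}

\begin{lemma}\label{lem:dual}
Let $(\bleta,Z)$ be a sample of $n$ standard pairs. If $\Phi(v,Z)$ is invariant and Lipschitz, with Lipschitz constant one in $v$, then $|\E\Phi(\bleta,Z)-\E\Phi(\zeta,Z)|\le C\kappa$.
\end{lemma}

\begin{proof}
Since we can replace $\Phi$ by $-\Phi$, it suffices to bound $\E\Phi(\bleta,Z)$ from below. We may assume $n\ge3$. Let $\mathbb S=\sqrt n\,S^{n-1}$. For an absolute constant $K\ge1$ chosen below, put
\[
\Psi(v,Z)=\min_{v'\in\mathbb S}\ \Phi(v',Z)+K|v-v'|_\circ .
\]
This function is $K$-Lipschitz in $v$ for $|\cdot|_\circ$, and $\Psi(v,Z)\le\Phi(v,Z)+(K+1)\big||v|-\sqrt n\big|$. The right side is invariant, so it also bounds $\bar\Psi$. Since $\E\big||\bleta|-\sqrt n\big|\le\sqrt\kappa$, Lemma~\ref{lem:all}(a) gives
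\[
\E\Phi(\bleta,Z)\ge\E\Psi(\zeta,Z)-CK\kappa .
\]
Let $v_0=\sqrt n\,\zeta/|\zeta|$, so that $\E|\zeta-v_0|\le C$. It remains to prove that $\E\Delta\le C$, where
\[
\Delta=\Phi(v_0,Z)-\Psi(v_0,Z)=\max_{v\in\mathbb S}\ \Phi(v_0,Z)-\Phi(v,Z)-K|v-v_0|_\circ .
\]

Condition on $v_0$. By invariance, the process $\Phi(v,Z)$ has the same law as $\Xi_v=\Phi(Ov,Z)$, where $O$ is an independent uniformly random orthogonal matrix. Condition on $Z$ as well. We bound the increments by the symmetry argument of \citet{Sch06}. For $v,v'\in\mathbb S$, let $a=O(v+v')/2$ and $b=O(v-v')/2$. Given $a$, the vector $b$ is uniform on the sphere of radius $|v-v'|/2$ in $a^\perp$. The increment $\Phi(a+b,Z)-\Phi(a-b,Z)$ is odd and $2$-Lipschitz in $b$. By concentration on the sphere, its subgaussian norm is at most $C|v-v'|/\sqrt n$.

The set $\{v\in\mathbb S:|v-v_0|_\circ\le r\}$ has Gaussian width at most $r\sqrt{2n}$ and diameter at most $2rn^{1/4}$. By Talagrand's inequality with $t=n^{1/4}$, we have $|\Xi_v-\Xi_{v_0}|\le C_1r$ on this set with probability at least $1-2e^{-\sqrt n}$, for an absolute constant $C_1\ge1$. Take a union bound over the powers of two $r\in[1,4\sqrt n]$. On the resulting event, $\Xi_{v_0}-\Xi_v\le C_1+2C_1|v-v_0|_\circ$ for all $v\in\mathbb S$. Choose $K=2C_1$. Since $\Delta\le2\sqrt n$ always, $\E\Delta\le C_1+C\sqrt n\log(n)e^{-\sqrt n}\le C$.
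\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
Consider the laws of $(O\bleta,OZ)$ and $(\zeta,Z)$, and the metric $|v-v'|+k|Z-Z'|$ for $k\ge1$. Both laws and the metric are invariant under rotations. In Kantorovich--Rubinstein duality we may therefore restrict attention to invariant test functions. By Lemma~\ref{lem:dual}, there is a coupling of cost at most $C\kappa$, for every $k$.

These couplings have fixed marginals, so they converge weakly along a subsequence $k\to\infty$. By lower semicontinuity, under the limit the two matrices are equal and the label vectors are at expected distance at most $C\kappa$. Draw $\zeta$ from its conditional law under this coupling, given $(O\bleta,OZ)$. Then $(\zeta,OZ)$ is standard Gaussian and $\E|O\bleta-\zeta|\le C\kappa$. Set $Y_0=OXw^*+\sigma\zeta$. Finally, \eqref{eq:landscape} follows from $|Y-Xw|=|OY-OXw|$ and the triangle inequality.
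\end{proof}

\section{Proofs for Section~\ref{sec:apps}}

\begin{proof}[Proof of Corollary~\ref{cor:benign}]
Put $\tau=\Tr\Sigma_2$ and $\epsilon^2=n\Tr(\Sigma_2^2)/\tau^2\to0$. Obtain $\Sigma_3\preceq\Sigma$ from $\Sigma_2$ by setting to zero all eigenvalues above $\epsilon\tau/n$. Their sum is at most $\epsilon\tau$, so $\Tr\Sigma_3\ge(1-\epsilon)\tau$. We have $|X^Tu|\ge|\Sigma_3^{1/2}Z^Tu|$. In Theorem~\ref{thm:gmt}, the auxiliary problem for $\min_{|u|=1}|\Sigma_3^{1/2}Z^Tu|$ is at least
\[
|\Sigma_3^{1/2}G|-\sqrt{\epsilon\tau/n}\,|H|=(1-o_P(1))\sqrt\tau,
\]
where $G\in\R^d$ and $H\in\R^n$. Also, $\hat L(w^*)\to\sigma^2$ in probability by Chebyshev's inequality. Hence $\hat w=X^+Y$ interpolates with probability tending to one, and
\[
|\hat w|\sqrt{\tau/n}\le|w^*|\sqrt{\tau/n}+(1+o_P(1))\sqrt{\hat L(w^*)}=\sigma+o_P(1).
\]

We finish with the convexity argument of \citet{ZKSS21}. If $B\ge|\hat w|$, then $\hat w_B=\hat w$. Otherwise, $B=(1-a)|w^*|+a|\hat w|$ for some $a\in[0,1]$. Comparing with $(1-a)w^*+a\hat w$ gives $\hat L(\hat w_B)\le(1-a)^2\hat L(w^*)$. In both cases, $\sqrt{\hat L(\hat w_B)}+|\hat w_B|\sqrt{\tau/n}\le\sigma+o_P(1)$, uniformly in $B$. Now apply Corollary~\ref{cor:width} with $\delta=1/n$ to the unit ball, for which $W_{\Sigma_2}\le\sqrt\tau$, and recall that $L\ge\sigma^2$.
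\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dd}]
In the coupling of Theorem~\ref{thm:coupling}, $\hat w=(OX)^+OY$. Let $\hat w_0=(OX)^+Y_0$. In both cases of the corollary, $\Sigma^{1/2}X^+=Z^+$. Since $\rho\ne1$, the operator norm of $Z^+$ is $O_P(n^{-1/2})$. Thus $|\hat w-\hat w_0|_\Sigma=O_P(n^{-1/2})$. The stated formulas hold for the well-specified estimator $\hat w_0$, by the mean and variance computation in Theorem~13 and the limit in Theorem~7 of \citet{ZKSS21}. They therefore hold for $\hat w$.
\end{proof}

\section{Proofs for Section~\ref{sec:optimal}}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For the first claim, let $\xi^2/\kappa$ be Bernoulli with mean $1/\kappa$. The reverse Chernoff bound \citep{KY15} states that $\Pr(\mathrm{Bin}(n,\pi)\le(1-\epsilon)n\pi)\ge e^{-9\epsilon^2n\pi}$ when $\epsilon,\pi\le1/2$ and $\epsilon^2n\pi\ge3$. Take $\pi=1/\kappa$ and $\epsilon=\frac13\sqrt{\kappa\log(1/\delta)/n}$.

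For the second, put $\epsilon=n^{2/q-1}$ and $\xi^2=1-\epsilon+\epsilon nb$, where $b$ is Bernoulli with mean $1/n$. Then $\E\xi^2=1$ and $\E|\xi|^q\le2(1+(\epsilon n)^{q/2}/n)=4$. All $n$ copies of $b$ vanish with probability at least $1/4$.

For the third, let $\xi$ be a random sign. Then $|OY-OXw^*|=\sqrt n$, whereas $Y_0-OXw^*=\zeta$ is standard Gaussian. Hence $\E|OY-Y_0|\ge\E\big||\zeta|-\sqrt n\big|\ge1/C$.
\end{proof}

\end{document}
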